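# An uncertainty principle for 3D pose-graph SLAM on sheet-like graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Loop closures suppress drift in 2D pose-graph SLAM: on a square grid of side $L$, the Cramér-Rao lower bound (CRLB) on the mean squared position error, after rigid alignment, grows only as $\log L$. The Laplacian approximation of the Fisher information matrix (FIM) predicts the same in 3D. We show that 3D surveys of a surface obey a different law. The measurements are relative poses with isotropic Gaussian and Langevin noise. Call a pose graph a sheet if its degrees and edge lengths are bounded, and it can be drawn in a disc with boundedly many crossings per edge, all between spatially close edges. For any two frame-independent functions of the boundary poses of a sheet, the product of the CRLB standard deviations is at least a constant times an explicit antisymmetric bracket. The constant does not depend on the number of poses or on the shape of the sheet. For planar meshes with uniform noise, a converse holds up to constants and local noise. It follows that the CRLB of a connected boundary grows at least linearly with its diameter, and an explicit terrain attains this rate. For a survey of bounded density and range on any bi-Lipschitz surface of side $L$, the aligned CRLB averaged over all poses is at least $cL^{2/3}$. A two-point version of this bound holds for every estimator at every fixed noise level. Adding vertical ribs to a flat survey lowers the CRLB of its ground poses to $O(\log^3L)$.**

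***Index Terms*—Pose-graph SLAM, Fisher information matrix, Cramér-Rao lower bound, drift, planar duality, optimal design**

## I. Introduction

Pose-graph simultaneous localization and mapping (SLAM) estimates robot poses from noisy relative rotations and translations. A basic design question is how far loop closures can reduce the error of the resulting map. Chen, Khosoussi, Huang, Zhao and Dissanayake [1] derived the FIM of this problem in 2D and 3D. It consists of two weighted Laplacians and of terms that depend on the poses. When those terms are small, the trace and determinant of the FIM are close to graph invariants in both dimensions.

The error of the map, however, depends on the smallest eigenvalues of the FIM. Many 3D pose graphs follow a surface, such as the ground, a hull or a sea floor. A flat survey bends easily, so its heights are poorly determined. One might hope to cure this by a better trajectory, for example by varying the altitude, just as corrugation stiffens a metal plate.

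We prove that the cure cannot be complete. Consider four poses $a,b,c,d$, in this order, on the outer face of a planar pose graph of bounded degree and edge length. The CRLB standard deviations of the two squared diagonals satisfy

$$\operatorname{std}\big(|x_a-x_c|^2\big)\cdot\operatorname{std}\big(|x_b-x_d|^2\big)\ \ge\ 24\,\hbar\,\operatorname{Vol}(x_a,x_b,x_c,x_d),$$

where Vol is the volume of the tetrahedron. The constant $\hbar$ depends only on the noise, the degree bound and the sensing range. The inequality holds however many poses are added, and wherever they are placed. It has no counterpart in 2D.

### A. Contributions

- We prove an uncertainty principle for all frame-independent functions of the boundary poses of a sheet (Theorem 1). For planar graphs of degree four, its constant is optimal as the lever-arm terms vanish (Proposition 1).
- For planar meshes with uniform noise, we prove that the principle accounts for every boundary variance, up to constants and local noise (Theorem 2).
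- We deduce that the boundary CRLB of a sheet grows at least linearly with its size, and we bound the benefit of $k$ extra measurements (Theorem 3). An explicit family of terrains attains this rate and the trade-off between horizontal and vertical accuracy (Theorem 6).
- We prove that a survey of bounded density and range on any bi-Lipschitz surface has mean aligned CRLB at least $cL^{2/3}$ (Theorem 4). A two-point version holds for biased estimators (Theorem 5).

We do not know whether the exponent $2/3$ is optimal. Our upper bounds concern the CRLB, and not a particular estimator at fixed noise.

### B. Outline

Section II discusses earlier work and Section III sets up the problem. Section IV proves the principle and its converse. Section V derives the drift bounds, and Section VI shows what designs can achieve. Section VII gives applications and Section VIII concludes. The longer proofs are in the appendices.

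### C. Notation

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\hat a$ is the matrix of $y\mapsto a\times y$. For a sequence $a$, we write $\nabla a(i)=a(i+1)-a(i)$ and $\nabla^2a(i)=a(i+1)-2a(i)+a(i-1)$. The norm $\|\cdot\|$ is the $\ell^2$ norm. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## II. Related work

Laplacians describe the CRLB for rotation synchronization [2] and underlie the design metrics of [1], [3]. Spectral gaps also give upper bounds on SLAM error [4]. For linear difference measurements, Barooah and Hespanha [6] showed that the variance grows linearly, grows logarithmically or stays bounded on graphs of dimension one, two or three. Theorem 4 shows that 3D poses on a two-dimensional survey never follow the logarithmic law.

Photogrammetrists computed the accuracy of regular blocks of images long ago [7], [8]. They found that heights need more ground control than horizontal coordinates. Those calculations concern particular layouts, whereas our lower bounds hold for every shape of the surface.

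The closest ideas come from mechanics. Stresses and deformations of a shell are related by the static-geometric analogy [9], which has a discrete form for frameworks [10]. Nassar [11] used the analogy to count the effective isometries of simply connected shells and to show that they form a Lagrangian space. Sun, Feng, Santangelo and Rocklin [12] showed that exactly three of the six uniform modes of a periodic surface are isometries. Anan'in and Korshunov [13] proved that the boundary deformations of a polyhedral disc are isotropic for the Kapovich–Millson symplectic form on polygons [14]. Our bracket on positions is the bracket of [14], and the cancellation in Step 1 of Theorem 1 is an argument of the same kind. Theorem 2 is in the spirit of Keller's duality for planar conductors [15].

These results concern exact isometries or effective properties of periodic media. To our knowledge, the size-independent inequality for arbitrary non-periodic graphs is new, as are its converse and the drift bounds. The passage to biased estimators adapts the averaging technique of rigidity theory [16].

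## III. Pose-graph SLAM on $\mathbb R^3\times SO(3)$

### A. Graph preliminaries

Let $\mathcal G$ be a weakly connected directed graph with $n$ poses $(x_i,R_i)$. For an edge $e=(i,j)$, put $y_e=x_j$.

Draw $\mathcal G$ in a disc. Edges are simple arcs that avoid other poses and cross transversally, two at a time. Distinct poses $b_1,\dots,b_N$ are *boundary poses* if they are joined to the circle, in counterclockwise order, by disjoint arcs that cross nothing. We call these arcs *legs*.

**Definition 1.** Let $\Delta\ge4$. The drawn graph is a *$(\Delta,\chi,H)$-sheet* if:

1. every pose has degree at most $\Delta$, and every boundary pose has degree at most $\Delta/2$;
2. every edge has at most $\chi$ crossings;
3. every edge has length at most $H$ in $\mathbb R^3$, and $|y_e-y_{e'}|\le H$ whenever $e$ and $e'$ cross.

The drawing need not resemble the positions. Every planar graph of bounded degree and edge length is a sheet, with any one face as its boundary. A survey of bounded density and range on a terrain of bounded slope is also a sheet, as one sees by projecting it to the ground.

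### B. Measurement model and FIM

Each edge $e=(i,j)$ supplies independent measurements

$$p_e=R_i^\top(x_j-x_i)+n_e,\qquad M_e=Z_eR_i^\top R_j .\tag{1}$$

Here $n_e\sim\mathcal N(0,\delta_e^2I)$, and $Z_e$ has density proportional to $\exp(\kappa_e\operatorname{tr}Z)$ with $\kappa_e>0$. This is the model of [1], with the relative rotation written in the frame-independent form of [5].

By symmetry $\mathbb EZ_e=\mu_eI$. Put $\sigma_e^{-2}=2\kappa_e\mu_e$. The Kullback–Leibler divergence between the Langevin laws with modes $A$ and $B$ is

$$\kappa_e\mu_e\operatorname{tr}(I-B^\top A)=\|A-B\|_F^2/(4\sigma_e^2).\tag{2}$$

Thus $\sigma_e^{-2}$ is the Fisher information per rotation axis. We assume $\delta_e\ge\delta>0$ and $\sigma_e\ge\sigma>0$. The noise is *uniform* if equality holds on every edge.

Perturb pose $i$ to $(x_i+u_i,\exp(\hat\omega_i)R_i)$. Its *twist* is the rigid velocity field $\xi_i(y)=u_i+\omega_i\times(y-x_i)$. Differentiating (1) gives the quadratic form of the FIM:

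$$\mathcal E(\xi)=\sum_{e=(i,j)}\delta_e^{-2}\,|u_j-u_i-\omega_i\times(x_j-x_i)|^2+\sigma_e^{-2}\,|\omega_j-\omega_i|^2 .\tag{3}$$

The first residual is $(\xi_j-\xi_i)(y_e)$. Dropping its cross product leaves the two weighted Laplacians of [1].

A linear functional $\phi(\xi)$ is *balanced* if it vanishes when all twists are equal. The differential of any frame-independent function of the poses is balanced. The CRLB for such a function is

$$V(\phi)=\max_{\mathcal E(\xi)\le1}\phi(\xi)^2=\phi^\top\mathcal I^{-1}\phi ,\tag{4}$$

where $\mathcal I$ is the anchored FIM. No curvature term occurs, because the function is real-valued.

A *load* on a set $A$ of poses is a functional $\sum_{i\in A}f_i\cdot u_i$. It is balanced if $\sum f_i=0$ and $\sum x_i\times f_i=0$. Let $\Pi$ be the orthogonal projection onto balanced loads, and define the symmetric matrix $\Sigma_A$ by $f^\top\Sigma_Af=V(\Pi f)$. Then $\operatorname{tr}\Sigma_A$ is the CRLB for the total squared position error on $A$ after the best linearized rigid alignment. It is at most the corresponding anchored CRLB.

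### C. Flows

A *wrench* $w=(f,m)$ consists of a force $f$ and a moment field satisfying $m(y)=m(y')+(y'-y)\times f$. It acts on a twist by $w(\xi)=f\cdot\xi(y)+m(y)\cdot\omega$. Two wrenches have the symmetric *Klein product*

$$K(w,w')=f\cdot m'(y)+m(y)\cdot f'.$$

Neither expression depends on the reference point $y$.

Every functional has the form $\phi=\sum_iw_i(\xi_i)$, and it is balanced exactly when $\sum_iw_i=0$. A *flow* for $\phi$ assigns a wrench $s_e=(f_e,m_e)$ to each edge so that inflow minus outflow at pose $i$ is $w_i$. Equivalently, $\phi(\xi)=\sum_es_e(\xi_j-\xi_i)$ for all $\xi$. Least-squares duality turns (4) into

$$V(\phi)=\min_{\text{flows}}\ \sum_e\delta_e^2|f_e|^2+\sigma_e^2|m_e(y_e)|^2 .\tag{5}$$

## IV. Uncertainty principle for the CRLB

### A. The bracket

Let $\phi$ and $\psi$ be balanced functionals of the boundary poses, with wrenches $w_k$ and $w'_k$ at $b_k$. Define

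$$\{\phi,\psi\}=\frac12\sum_{k<l}\big[K(w_k,w'_l)-K(w_l,w'_k)\big].\tag{6}$$

This depends on the boundary poses and their order, but not on the rest of the graph. Write $w_k=S_k-S_{k-1}$ and $w_k'=S'_k-S'_{k-1}$ with cyclic indices. Summation by parts gives

$$\{\phi,\psi\}=\frac12\sum_k\big[K(S_{k-1},S'_k)-K(S_k,S'_{k-1})\big]=-\frac12\sum_kK(w_k,S'_k+S'_{k-1}).\tag{7}$$

In particular, the bracket does not depend on where the cyclic order starts.

**Lemma 1.** *Let $a_1,\dots,a_m$ be boundary poses in cyclic order, and put $d_k=x_{a_{k+1}}-x_{a_k}$. The load $f_k=F_k-F_{k-1}$ is balanced if and only if $\sum_kd_k\times F_k=0$. Two balanced loads satisfy*

$$\{\phi,\psi\}=\sum_kd_k\cdot(F_k\times F_k').\tag{8}$$

*Proof.* The first claim follows from $\sum x_{a_k}\times f_k=-\sum d_k\times F_k$. For pure forces, $K(w_k,w_l')=(x_{a_k}-x_{a_l})\cdot(f_k\times f_l')$. These terms vanish for $k=l$ and sum to zero over all $k,l$. Hence (6) equals their sum over $k<l$. Substituting $x_{a_k}-x_{a_l}=-\sum_{k\le p<l}d_p$ gives (8) when $F$ and $F'$ are the partial sums of $f$ and $f'$. By balance, adding a constant to $F$ or $F'$ does not change (8). ∎

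### B. The main inequality

**Theorem 1.** *On a $(\Delta,\chi,H)$-sheet, any two balanced functionals of the boundary poses satisfy*

$$\sqrt{V(\phi)V(\psi)}\ \ge\ \hbar\,|\{\phi,\psi\}|,\qquad \hbar=\frac{\sigma\delta\,\tan(\pi/\Delta)}{(1+\chi)(1+2H\sigma/\delta)} .\tag{9}$$

The proof uses a discrete isoperimetric inequality.

**Lemma 2.** *For $a,b\in\mathbb R^q$, let $\beta(a,b)=\frac12\sum_{k<l}(a_kb_l-a_lb_k)$. Then $|\beta(a,b)|\le\frac12\cot\frac{\pi}{2q}\,\|a\|\|b\|$. If $q\geq2$ and both vectors sum to zero, then $|\beta(a,b)|\le\frac12\cot\frac\pi q\,\|a\|\|b\|$.*

*Proof.* See Appendix A.

*Proof of Theorem 1.* Take optimal flows for $\phi$ and $\psi$ in (5). Treat each crossing as a node of degree four, with each piece of an edge carrying the flow of that edge. Let leg $k$ carry $w_k$, respectively $w'_k$, outward. The outflows at every node now sum to zero. For a node $v$, list the outflows $t_k,t'_k$ counterclockwise and put

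$$B_v=\frac12\sum_{k<l}\big[K(t_k,t'_l)-K(t_l,t'_k)\big].$$

*Step 1: $\sum_vB_v=\{\phi,\psi\}$.* A conserved flow on a plane graph comes from a potential on its faces. So the regions of the disc carry wrenches $S,S'$ such that the outflow along an arc is the value on its left minus the value on its right. Applying the identity (7) at $v$ gives

$$B_v=\frac12\sum_{\text{arcs at }v}\big[K(S_{\rm right},S'_{\rm left})-K(S_{\rm left},S'_{\rm right})\big].$$

An arc between two nodes is counted twice, with left and right exchanged, and so it cancels. Only the legs remain. By (7), they sum to $\{\phi,\psi\}$.

*Step 2: a bound at each node.* At a boundary pose, list the leg last. Its terms in $B_v$ cancel by conservation. Thus $B_v$ involves only edge flows at every node.

Let $f$ and $m$ be the lists of forces $f_e$ and moments $m_e(y_e)$ on the edge pieces at $v$, with outward signs. Put $c_v=\delta^2\|f\|^2+\sigma^2\|m\|^2$, and define $c_v'$ likewise. By Definition 1, some point lies within $H$ of all these $y_e$. The list $\tilde m$ of moments about that point satisfies $\|\tilde m\|\le\|m\|+H\|f\|$.

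Evaluate $K$ at this point and apply Lemma 2 to each coordinate. Use its first bound at boundary poses and its second bound elsewhere. This gives

$$|B_v|\le\tfrac12\cot\tfrac\pi\Delta\,\big(\|f\|\|\tilde m'\|+\|\tilde m\|\|f'\|\big)\le\tfrac12\cot\tfrac\pi\Delta\Big(\frac1{\sigma\delta}+\frac{2H}{\delta^2}\Big)\sqrt{c_vc_v'} .$$

*Step 3: summation.* Each edge has at most $1+\chi$ pieces, and each piece has two ends. Hence $\sum_vc_v\le2(1+\chi)V(\phi)$, and similarly for $\psi$. The Cauchy–Schwarz inequality gives (9). ∎

**Corollary 1.** *Let $a,b,c,d$ be boundary poses of a sheet, in cyclic order. The differentials $\phi$ of $|x_a-x_c|^2$ and $\psi$ of $|x_b-x_d|^2$ satisfy $\sqrt{V(\phi)V(\psi)}\ge24\hbar\operatorname{Vol}(x_a,x_b,x_c,x_d)$.*

*Proof.* In Lemma 1, take $F=2(x_a-x_c)$ on the sides $ab,bc$ and $F'=2(x_b-x_d)$ on the sides $bc,cd$. Both are zero elsewhere. Only the side $bc$ contributes to (8), and its contribution is $\pm24\operatorname{Vol}$. ∎

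### C. A converse for meshes

A *mesh* is a $(\Delta,0,H)$-sheet with uniform noise whose outer face is the cycle $b_1\cdots b_N$ and whose inner faces have at most $\Delta$ sides. The local noise of a boundary functional is $\|\phi\|_{\rm loc}^2=\sum_k\delta^2|f_k|^2+\sigma^2|m_k(x_{b_k})|^2$.

**Theorem 2.** *On a mesh, every balanced boundary functional satisfies*

$$V(\phi)\ \asymp\ \|\phi\|_{\rm loc}^2+\max_{V(\psi)\le1}\{\phi,\psi\}^2 ,\tag{10}$$

*where $\psi$ ranges over balanced boundary functionals. The constants depend only on $\Delta,H,\delta,\sigma$.*

Thus a boundary quantity of a mesh drifts only if some quantity conjugate to it is well determined.

*Proof.* Each $w_k$ is a signed sum of at most $\Delta$ nearby edge flows, so $V(\phi)\ge c\|\phi\|^2_{\rm loc}$. Together with Theorem 1, this gives the lower bound.

For the upper bound, take $\xi$ with $\mathcal E(\xi)\le1$ and $\phi(\xi)=\sqrt{V(\phi)}$. A twist $\xi_v$ defines a wrench $\xi_v^\flat$, with force $\omega_v$ and moment field $\xi_v(\cdot)$. This wrench satisfies $K(w,\xi_v^\flat)=w(\xi_v)$.

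Give each inner face the potential $S'=\xi_v^\flat$, where $v$ is one of its vertices. Give the region between legs $k$ and $k+1$ the potential $S'_k=\xi_{b_k}^\flat$. The differences of $S'$ form a flow for a balanced boundary functional $\psi$.

Each edge flow is a sum of at most $2\Delta$ twist differences along nearby edges, and each edge is used boundedly often. Hence $V(\psi)\le C\mathcal E(\xi)\le C$. By the last form in (7),

$$\{\phi,\psi\}=-\phi(\xi)+\frac12\sum_kw_k(\xi_{b_k}-\xi_{b_{k-1}}).$$

The final sum has absolute value at most $C\|\phi\|_{\rm loc}$. Therefore $\sqrt{V(\phi)}\le|\{\phi,\psi\}|+C\|\phi\|_{\rm loc}$. ∎

## V. Lower bounds on drift

### A. The boundary

We allow $k\ge0$ extra scalar measurements of any range and precision, such as coordinates of control points. They add a positive semidefinite matrix of rank at most $k$ to $\mathcal I$.

**Theorem 3.** *Let $A$ consist of $m\ge k+4$ boundary poses of a sheet. Let $\ell_1\le\dots\le\ell_m$ be the side lengths of the polygon that they form in cyclic order. After any $k$ extra scalar measurements,*

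$$\operatorname{tr}\Sigma_A\ \ge\ \frac\hbar4\,(\ell_1+\dots+\ell_{m-3-k}).\tag{11}$$

*Proof.* For each side $d_p$, choose orthonormal vectors $n_p,n_p'$ with $d_p=|d_p|\,n_p\times n_p'$. For $z\in\mathbb C^m$, put $Z_p=z_p(n_p+\mathrm in'_p)$ and $(Tz)_p=Z_p-Z_{p-1}$. Then $\|Tz\|^2\le8\|z\|^2$.

Let $\phi$ and $\psi$ be the real and imaginary parts of the load $Tz$. By Lemma 1, both are balanced when $\sum d_p\times Z_p=0$. These are three complex linear conditions. The extra measurements change $\mathcal I^{-1}$ by a matrix of rank at most $k$, so $k$ further conditions leave both variances unchanged.

All these conditions hold on a subspace $U$ of dimension at least $m-3-k$. Since $\operatorname{Re}Z_p\times\operatorname{Im}Z_p=|z_p|^2n_p\times n_p'$, equations (8) and (9) give, for $z\in U$,

$$(Tz)^*\Sigma_A(Tz)=V(\phi)+V(\psi)\ge2\hbar\sum_p|d_p||z_p|^2 .$$

Sum this over an orthonormal basis of $U$. The left side is at most $8\operatorname{tr}\Sigma_A$. By Ky Fan's minimum principle, the right side is at least $2\hbar(\ell_1+\dots+\ell_{m-3-k})$. ∎

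**Corollary 2.** *Suppose that consecutive boundary poses of a sheet are within $H$ of each other, and that the boundary has diameter $D\ge4(k+3)H$. There is a set $A$ of $2(k+3)$ boundary poses such that, after any $k$ extra scalar measurements,*

$$\frac{\operatorname{tr}\Sigma_A}{|A|}\ge\frac{\hbar D}{32(k+3)} .$$

*Proof.* Put $m=2(k+3)$. Walk along the boundary between the ends of a diameter. For $p=0,\dots,m-1$, select the first pose whose projection on that diameter is at least $pD/m$. All sides of the resulting polygon have length at least $D/m-H\ge D/(2m)$. Now apply (11). ∎

Variance proportional to distance is the error law of dead reckoning with a perfect compass. On its boundary, a sheet cannot improve on this law.

### B. The whole map

**Definition 2.** A *$\Lambda$-survey of side $L$* is a pose graph whose poses are assigned to the sites of $\{0,\dots,L\}^2$ as follows.

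1. Each site $p$ has between one and $\Lambda$ poses. One is at a point $X_p$, and the others are within $\Lambda$ of $X_p$.
2. For all sites $p,q$, we have $\Lambda^{-1}|p-q|\le|X_p-X_q|\le\Lambda|p-q|$.
3. Each edge joins poses whose sites are at most $\Lambda$ apart, and no ordered pair of poses is measured twice.

The surface may have creases, overhangs and roughness at every scale.

**Theorem 4.** *There are $c,L_0>0$, depending only on $\Lambda,\delta,\sigma$, with the following property. Every $\Lambda$-survey of side $L\ge L_0$ has a twist field with $\mathcal E(\xi)\le1$ such that, for every rigid velocity field $\rho$,*

$$\frac1n\sum_i|u_i-\rho(x_i)|^2\ge cL^{2/3}.\tag{12}$$

*Consequently, the set $A$ of all poses satisfies $\operatorname{tr}\Sigma_A/n\ge cL^{2/3}$.*

*Proof.* See Appendix B. The idea is that boundary errors of variance $L$ must persist to depth $L^{2/3}$.

### C. Biased estimators

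The CRLB applies to unbiased estimators. The next lemma removes this restriction without a small-noise approximation.

**Lemma 3.** *In any pose graph, let $\mathcal E(\xi)\le1$. There are two pose configurations with positions $x^\pm=x\pm u/2$ whose measurement laws are within $1/2$ in total variation.*

*Proof.* Keep the rotations $R_i$ in the minus configuration. Use $Q_iR_i$ in the plus configuration, where $Q_i=(I-\hat\omega_i/2)^{-1}(I+\hat\omega_i/2)$. For an edge $(i,j)$, direct expansion gives

$$(x_j^+-x_i^+)-Q_i(x_j^--x_i^-)=(I-\hat\omega_i/2)^{-1}\big[u_j-u_i-\omega_i\times(x_j-x_i)\big],\tag{13}$$

$$Q_j-Q_i=(I-\hat\omega_j/2)^{-1}(\hat\omega_j-\hat\omega_i)(I-\hat\omega_i/2)^{-1}.$$

The inverses have operator norm at most one. By (2) and (3), the divergence between the two laws is therefore at most $\mathcal E(\xi)/2$. Pinsker's inequality finishes the proof. ∎

Let $\operatorname{ATE}(x,x')$ denote the root mean square distance between two lists of positions, minimized over rigid motions. This is the usual absolute trajectory error.

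**Theorem 5.** *The following hold at every noise level.*

*(a) In any pose graph, let $\phi$ be the differential of $|x_a-x_c|^2$. There are two configurations with positions $x\pm u/2$ such that every estimator of this squared distance has mean squared error at least $V(\phi)/8$ under one of them.*

*(b) For every survey as in Theorem 4, there are two configurations with positions $x^\pm=x\pm u/2$, at root mean square distance $O(L^{1/3})$ from $x$, such that every estimator $\tilde x$ satisfies*

$$\max_\pm\ \mathbb E_\pm\operatorname{ATE}(\tilde x,x^\pm)^2\ge cL^{2/3}.$$

*With $cL^{2/3}/\log L$ on the right, both configurations can be taken to be $2\Lambda$-surveys.*

*Proof.* See Appendix C.

## VI. Optimal designs

The noise is uniform throughout this section.

### A. The constant

**Proposition 1.** *For every $\varepsilon>0$, some $(4,0,1)$-sheet has balanced boundary loads with nonzero bracket and $\sqrt{V(\phi)V(\psi)}\le(1+\varepsilon)\sigma\delta\,|\{\phi,\psi\}|$.*

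*Proof.* See Appendix D.

For these sheets, $\hbar=\sigma\delta/(1+2\sigma/\delta)$. The constant in (9) is therefore optimal as $H\sigma/\delta\to0$. In the example, a robot repeats a straight route and links each lap to the previous one.

### B. Horizontal versus vertical accuracy

Define a profile $h$ with $h(0)=h(1)=0$. For each $J=4^p$ with $p\ge0$, let it have slope $1$ on $[J,2J]$, slope $0$ on $[2J,3J]$, and slope $-1$ on $[3J,4J]$. For $0<\lambda\le1$ and even $L$, place the square grid at

$$x_{ij}=(i,\ j,\ \lambda h(j)),\qquad 0\le i,j\le L,\tag{14}$$

with edges directed toward increasing indices. This is a $2$-survey, and its bottom row is a straight boundary. The sag of this row in direction $\nu$ is

$$\phi_\nu=\nu\cdot(u_{L/2-\ell,0}-2u_{L/2,0}+u_{L/2+\ell,0}).$$

**Theorem 6.** *Let $\ell$ be an integer with $\lambda^{-1}\log^2(2/\lambda)\le\ell\le L/8$. On the terrain (14),*

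$$V(\phi_{e_2})\asymp\lambda\ell,\qquad V(\phi_{e_3})\asymp\ell/\lambda .$$

*If $\lambda=1$, any four bottom poses within $\ell$ of the middle of the row satisfy $\operatorname{tr}\Sigma_A\le C\ell$. The constants depend only on $\delta,\sigma$.*

*Proof.* See Appendix E.

Steeper corrugation thus improves the heights and degrades the horizontal coordinate by the same factor. The case $\lambda=1$ shows that the linear growth in Theorem 3 is sharp, even on terrains of bounded slope and density.

### C. Two ways to avoid polynomial drift

**Proposition 2.** *The following hold with constants depending only on $\delta,\sigma$.*

*(a) For the flat square grid of side $L\ge2$ in 2D SLAM, the mean aligned CRLB is at most $C\log L$.*

*(b) Let $L\geq2$ be a power of two. The flat grid in 3D can be extended to a graph with $O(L^2\log L)$ poses, of bounded degree, density and edge length, in which the ground poses have mean aligned CRLB at most $C\log^3L$.*

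*Proof.* See Appendix F.

Part (a) is the classical behavior of horizontal coordinates [7], [8]. The extension in (b) consists of vertical ribs, so the surveyed surface branches.

## VII. Applications

### A. Active SLAM

On the square grid, the Laplacian approximation predicts a mean position variance of $O(\log L)$ for every geometry. By Theorem 4, it is wrong by a polynomial factor for every bi-Lipschitz geometry in 3D. This is compatible with the determinant estimates of [1], because a log-determinant is insensitive to a few small eigenvalues.

When a surface is covered lane by lane, the newest lane is on the boundary of the current sheet. Corollary 2 therefore applies to every lane at the moment it is completed, and not only to the rim of the final map.

### B. Measurement selection

Adding short-range loop closures cannot remove the drift, as long as the graph remains a sheet with bounded parameters. By Corollary 2, keeping the boundary variance below a fixed tolerance requires a number of extra measurements proportional to $D$. A gravity reading at every pose, or a branched survey as in Proposition 2, falls outside our lower bounds.

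By monotonicity of (4), the CRLB lower bounds also hold for anisotropic noise, provided that each edge carries no more information than an isotropic edge with parameters $(\delta,\sigma)$.

## VIII. Conclusion and future work

On the boundary of a 3D sheet, the CRLB obeys an uncertainty principle that does not weaken as poses are added. On meshes, the principle determines the boundary variances up to constants and local noise. It forces linear growth of the boundary variance, which is sharp, and polynomial growth of the average error on every bi-Lipschitz surface patch.

Two questions remain open. The first is the optimal exponent in Theorem 4. The second concerns closed surfaces with only small faces, where our argument gives no growing bound.

## Appendix A. Proof of Lemma 2

Suppose that both vectors sum to zero. Write $a_k=S_k-S_{k-1}$ and $b_k=T_k-T_{k-1}$ cyclically. As in (7), $\beta(a,b)=\frac12\sum_kS_k(T_{k+1}-T_{k-1})$.

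On the Fourier mode $\theta=2\pi j/q$, this form has a multiplier of modulus $|\sin\theta|$. The squared norms $\|a\|^2$ and $\|b\|^2$ have multiplier $4\sin^2(\theta/2)$. For $\theta\ne0$, the ratio is $\frac12|\cot(\theta/2)|\le\frac12\cot(\pi/q)$.

For general $a,b$, apply this bound to $(a,-a)$ and $(b,-b)$ in $\mathbb R^{2q}$. This doubles $\beta$ and both squared norms. ∎

## Appendix B. Proof of Theorem 4

Let $\mathcal E_0$ be the form (3) for the square grid with positions $X_p$ and uniform noise. This grid is a $(6,0,\Lambda)$-sheet, with the bottom row as boundary.

Extend a twist field from the grid to the survey by giving every pose the twist of its site. Each twist difference on the survey is a sum along a short grid path, and each grid edge is used boundedly often. Hence $\mathcal E\le C\mathcal E_0$. It suffices to find $\xi$ with $\mathcal E_0(\xi)\le1$ and

$$\sum_p|u_p-\rho(X_p)|^2\ge cL^{8/3}\quad\text{for every rigid }\rho.\tag{15}$$

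*Step 1: a block is not close to a line.* Let $B$ be an $r\times r$ block of sites, with $r$ large in terms of $\Lambda$. We claim that every line $\mathcal L$ satisfies

$$\operatorname{mean}_B\operatorname{dist}(X_p,\mathcal L)^2\ge cr^2.\tag{16}$$

Put $M=\lceil9\Lambda^2\rceil+1$. Choose $M^2$ sites of $B$ at mutual distance at least $r/(2M)$. Their images are separated by $s=r/(2M\Lambda)$ and have diameter at most $2\Lambda r$.

If all were within $s/4$ of $\mathcal L$, their projections on $\mathcal L$ would be separated by $s/2$. This would give $M^2\le1+8M\Lambda^2$, which is false. So one image is farther than $s/4$ from $\mathcal L$. The sites within $s/(8\Lambda)$ of that site form a fixed fraction of $B$, and their images are at least $s/8$ from $\mathcal L$. This proves (16).

A rigid field $\rho$ with angular velocity $\bar\omega\neq0$ satisfies $|\rho(y)|\ge|\bar\omega|\operatorname{dist}(y,\text{axis})$. Hence

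$$r^2|\bar\omega|^2\le C\operatorname{mean}_B|\rho(X_p)|^2,\qquad\max_B|\rho(X_p)|^2\le C\operatorname{mean}_B|\rho(X_p)|^2.\tag{17}$$

*Step 2: from a block to its bottom row.* Let $B_0$ be the bottom row of $B$. Let $\mathcal E_B$ be the part of $\mathcal E_0$ on edges inside $B$, and let $\bar\omega$ be the mean of $\omega$ on $B$.

The discrete Poincaré inequality gives $\sum_B|\omega_p-\bar\omega|^2\le Cr^2\mathcal E_B$. By (3), the field $v_p=u_p-\bar\omega\times X_p$ therefore satisfies

$$\sum_{\text{edges in }B}|v_p-v_q|^2\le Cr^2\mathcal E_B.$$

Let $\bar v$ be the mean of $v$ on $B$. The Poincaré inequality gives $\operatorname{mean}_B|v-\bar v|^2\le Cr^2\mathcal E_B$. The same bound holds on $B_0$: compare each bottom value with its column mean by Cauchy–Schwarz, and average over the columns.

Thus $u$ is within $Cr^2\mathcal E_B$ of one rigid field, in mean square on both $B$ and $B_0$. With (17), this gives

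$$\operatorname{mean}_{B_0}|u|^2\le C\operatorname{mean}_B|u|^2+Cr^2\mathcal E_B.\tag{18}$$

*Step 3: a conjugate pair of spread-out loads.* Let $d_k$ be the edge vectors of the bottom row. Split its first $4\lfloor L/10\rfloor$ edges into four equal intervals $I_p$. Put $\varepsilon=1/(100\Lambda^2)$, and define

$$\theta_p(k)=\min\Big(1,\frac{\operatorname{dist}(k,\mathbb Z\setminus I_p)}{\varepsilon L}\Big),\qquad D_p=\sum_k\theta_p(k)^2d_k .$$

For large $L$, we have $|D_p|\ge\lfloor L/10\rfloor/\Lambda-2\varepsilon L\Lambda\ge L/(20\Lambda)$. Choose orthonormal $n_p,n_p'$ with $n_p\times n_p'=D_p/|D_p|$, and set

$$Z_k=\sum_{p=1}^4\theta_p(k)\,z_p\,(n_p+\mathrm in_p').$$

The three equations $\sum_kd_k\times Z_k=0$ have a solution $z\in\mathbb C^4$ of unit norm. By Lemma 1, the real and imaginary parts of $Z_k-Z_{k-1}$ are balanced loads with bracket $\sum_p|z_p|^2|D_p|\ge cL$. Their entries are at most $C/L$.

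By Theorem 1, one of these loads has variance at least $cL$. Take a maximizer $\xi$ for it in (4). Subtracting any rigid field from $\xi$ changes neither the value of the load nor $\mathcal E_0$. After any such subtraction, Cauchy–Schwarz gives

$$\frac1L\sum_{k\le L/2}|u_{(k,0)}|^2\ge cL.\tag{19}$$

*Step 4: conclusion.* Cover the sites in (19) by the bottom rows of disjoint $r\times r$ blocks. Summing (18) gives

$$cL\le\frac C{Lr}\sum_p|u_p|^2+\frac{Cr^3}L .$$

Take $r=\lfloor\eta L^{2/3}\rfloor$, with $\eta$ small enough to absorb the last term. This proves (15), and hence (12).

Finally, (4) gives $V(\Pi u)\ge\|\Pi u\|^4$. Therefore $\operatorname{tr}\Sigma_A\ge\|\Pi u\|^2\ge cnL^{2/3}$. ∎

## Appendix C. Proof of Theorem 5

Suppose that two laws are within $1/2$ in total variation, and that their targets are at distance $d$ in some pseudometric. The squared distances from any estimate to the two targets sum to at least $d^2/2$. Integrating against the minimum of the two densities shows that one of the two risks is at least $d^2/8$. This is Le Cam's argument [17].

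For (a), apply Lemma 3 to a maximizer in (4). The exact identity

$$|x_a^+-x_c^+|^2-|x_a^--x_c^-|^2=2(x_a-x_c)\cdot(u_a-u_c)=\phi(\xi)$$

gives the claim.

For (b), take the field constructed in Appendix B. Subtract a rigid field so that $u$ is orthogonal to all rigid fields. Scale it down so that $U^2:=\operatorname{mean}|u_i|^2=cL^{2/3}$, and apply Lemma 3.

Let $y\mapsto Qy+t$ be the best alignment of $x^-$ to $x^+$. Its root mean square residual is at most $U$, so it moves the points $x_i$ by at most $2U$ in root mean square. A rigid motion of angle $\vartheta$ moves a point by at least $2\sin(\vartheta/2)$ times its distance from the axis. By (16), $\sin(\vartheta/2)\le CU/L$. Hence $\vartheta\le\pi/2$ for large $L$.

We can therefore write $Q=(I-\hat a/2)^{-1}(I+\hat a/2)$ with $|a|\le2$. As in (13),

$$(I-\hat a/2)(x_i^+-Qx_i^--t)=u_i-a\times x_i-t'$$

for a fixed vector $t'$. The right side has mean square at least $U^2$, and $I-\hat a/2$ has norm at most $\sqrt2$. Thus $\operatorname{ATE}(x^+,x^-)^2\ge U^2/2$, which proves the first claim.

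For the last claim, apply Step 2 of Appendix B and (17) to the whole grid. They show that the mean angular velocity is bounded. Effective resistances in the grid are $O(\log L)$, so $|\omega_p|\le C\sqrt{\log L}$ at every site. By (3), $u$ changes by at most $C\sqrt{\log L}$ between neighboring sites and within a site. Dividing $\xi$ by a large multiple of $\sqrt{\log L}$ makes both configurations $2\Lambda$-surveys. ∎

## Appendix D. Proof of Proposition 1

Take a rectangular grid with positions $x_{ij}=ie_1$, and delete the edges within row $0$. Row $0$ is the boundary, and the graph is a $(4,0,1)$-sheet.

Let $a$ be a sequence supported strictly inside the row. For $\nu\in\{e_2,e_3\}$, put $Y_j=\sum_i\nabla^2a(i)\,\nu\cdot u_{ij}$. By (8), the two loads $Y_0$ have bracket $\|\nabla a\|^2$.

Put $P^2=\sigma^2\|a\|^2+\delta^2\|\nabla a\|^2$ and $Q^2=\delta^2\|\nabla^2a\|^2$. Sum by parts twice along each row $j\ge1$, and apply Cauchy–Schwarz to (3). This gives

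$$\mathcal E(\xi)\ge\sum_{j\ge1}\frac{Y_j^2}{P^2}+\sum_{j\ge0}\frac{(Y_{j+1}-Y_j)^2}{Q^2}.$$

So $V(Y_0)$ is at most the input resistance of a ladder with series resistors $Q^2$ and shunt resistors $P^2$. As the number of rows grows, this resistance tends to the positive root of $R^2=Q^2R+P^2Q^2$. That root is at most $PQ+Q^2$.

Let $a(i)=\sin(\pi i/s)$ on $M$ full periods, and zero elsewhere. Letting $M\to\infty$ and then $s\to\infty$ gives $(PQ+Q^2)/\|\nabla a\|^2\to\sigma\delta$. ∎

## Appendix E. Proof of Theorem 6

Write $x_{ij}=ie_1+\gamma_j$ and $g_j=\gamma_{j+1}-\gamma_j$. Let $\nabla_1,\nabla_2$ be the forward differences in $i,j$, and fix $\xi$ with $\mathcal E(\xi)\le1$. The residuals

$$\alpha=\nabla_1u-\omega\times e_1,\qquad\beta=\nabla_2u-\omega\times g_j,$$

and the differences of $\omega$, all have bounded $\ell^2$ norm. Moreover,

$$e_1\cdot\nabla_1u=e_1\cdot\alpha,\qquad g_j\cdot\nabla_1u+e_1\cdot\nabla_2u=\tau:=g_j\cdot\alpha+e_1\cdot\beta.\tag{20}$$

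*Step 1: weights at one scale.* Let $J$ be a power of four with $4J\le L$. On the three facets in $[J,4J)$, the vectors $g_j$ are $(0,1,\lambda)$, $(0,1,0)$ and $(0,1,-\lambda)$. The corresponding values of $\gamma_j\times g_j$ are $\lambda Je_1$, $-\lambda Je_1$ and $-4\lambda Je_1$.

On each facet, take a bump of total mass one, of size $O(1/J)$ and with increments $O(1/J^2)$. Combine the three bumps into weights $\theta_j$. Use the coefficients $(-1,3,-1)$ if $\nu=e_2$, and $(3,-5,2)/\lambda$ if $\nu=e_3$. Then

$$\sum_j\theta_jg_j=\nu,\qquad\sum_j\theta_j\,\gamma_j\times g_j=0.\tag{21}$$

Put $\Theta=1$ if $\nu=e_2$, and $\Theta=1/\lambda$ if $\nu=e_3$.

*Step 2: an estimate at one scale.* Let $W(i)=\sum_j\theta_j\,g_j\cdot u_{ij}$. Along column $i$,

$$u_{ij}=u_{i0}+\omega_{i0}\times\gamma_j+\sum_{l<j}\big[(\omega_{il}-\omega_{i0})\times g_l+\beta_{il}\big].$$

Using (21) and $|g_l\times g_j|\le2\lambda$, we obtain

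$$|W(i)-\nu\cdot u_{i0}|\le C\Theta\,(\lambda J^{3/2}+J^{1/2})\sqrt{\mathcal E_i},$$

where $\mathcal E_i$ is the part of $\mathcal E$ in column $i$. For a sequence $b$ supported strictly inside the row, (20) and summation by parts give

$$\sum_i\nabla^2b(i)\,W(i)=-\sum_{i,j}\nabla b(i)\,\theta_j\tau_{ij}+\sum_{i,j}b(i+1)(\theta_j-\theta_{j-1})\,e_1\cdot\alpha_{ij}.$$

Combining the last two displays,

$$\Big|\sum_i\nabla^2b(i)\,\nu\cdot u_{i0}\Big|\le C\Theta\Big[\frac{\|b\|}{J^{3/2}}+\frac{\|\nabla b\|}{J^{1/2}}+(\lambda J^{3/2}+J^{1/2})\|\nabla^2b\|\Big].\tag{22}$$

*Step 3: summing over scales.* Consider a balanced load on the bottom poses within $\ell$ of the middle, with $\sum|f_i|\le4$. Its component along $\nu$ is $\nabla^2a$, for a sequence $a$ supported in the same interval. We have $|\nabla a|\le C$ and $|a|\le C\ell$.

Let $k_s(i)=s^{-1}(1-|i|/s)_+$, and let $S\in[\ell,2\ell)$ be a power of two. Decompose

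$$a=a*k_S+\sum_{s=1,2,4,\dots,S/2}a*(k_s-k_{2s}).$$

The kernel $k_s-k_{2s}$ is even and has zero sum. It therefore equals $\nabla^2t_s$, where $t_s$ is supported in $[-2s,2s]$ and satisfies $|t_s|\le Cs$ and $|\nabla t_s|\le C$. Young's inequality shows that the piece $b=\nabla^2a*t_s$ satisfies

$$\|\nabla^qb\|\le Cs^{3/2-q},\qquad q=0,1,2.$$

The piece $a*k_S$ satisfies the same bounds with $s=S$.

For each piece, choose $J$ with $J\le\min\big(s,(s^2/\lambda)^{1/3}\big)<4J$. Since $\ell\le L/8$, all supports fit in the grid. The right side of (22) is then at most $C\Theta(1+\sqrt{\lambda s})$. Summing over $s$ gives

$$C\Theta\big(\log(2/\lambda)+\sqrt{\lambda\ell}\big)\le C\Theta\sqrt{\lambda\ell}.$$

This proves both upper bounds on $V(\phi_\nu)$. By (8), $\{\phi_{e_2},\phi_{e_3}\}=2\ell$, so Theorem 1 supplies the matching lower bounds.

By (20), the $e_1$ component of the load has variance at most $C\ell$. For $\lambda=1$, every load considered in Step 3 therefore has variance at most $C\ell$. This gives the bound on $\operatorname{tr}\Sigma_A$. ∎

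## Appendix F. Proof of Proposition 2

Consider a flat rectangular grid of bounded aspect ratio and side at most $L$. Interpolate its in-plane displacements linearly on triangles. By (3), the symmetric part of the gradient has squared $L^2$ norm at most $C\mathcal E$.

Korn's inequality [18] states that, after subtracting a rigid field, the full gradient is bounded in $L^2$ by a constant times its symmetric part. The constant is invariant under scaling. Every balanced in-plane load therefore satisfies

$$V(f)\le Cf^\top(\mathbf L^+\otimes I_2)f\le C\log L\,\Big(\sum_i|f_i|\Big)^2,\tag{23}$$

where $\mathbf L^+$ is the pseudoinverse of the grid Laplacian. Since $\operatorname{tr}\mathbf L^+=O(L^2\log L)$, part (a) follows.

For (b), let $\eta(j)$ be the largest power of two dividing $j$, with $\eta(0)=L$. Erect a vertical grid of height $\eta(j)$ above row $j$, and another above column $j$. Erect one of height $L$ above each diagonal. Each rib has the ground poses below it as its bottom row. The total number of poses is $O(L^2\log L)$.

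The horizontal displacements of the ground poses are controlled by (a). Let $\mathcal E(\xi)\le1$, and let $z$ be the vertical displacement. Take a site $(i,j)$ other than a corner, and assume by symmetry that $s=\eta(i)\le\eta(j)$. Applying (23) inside the rib above row $j$ gives

$$|z(i-s,j)-2z(i,j)+z(i+s,j)|\le C\sqrt{\log L}.$$

Also $\eta(i\pm s)\ge2\eta(i)$, so repeating this step reaches the corners after at most $2\log_2L$ rounds. Hence $z$ is within $C\log^{3/2}L$ of the bilinear interpolant of its corner values.

Applying (23) to the two diagonal ribs bounds $|z(0,0)+z(L,L)-z(0,L)-z(L,0)|$ by $C\sqrt{\log L}$. Thus $z$ is within $C\log^{3/2}L$ of the affine function determined by three corners. That function is the vertical part of a rigid field. By (4), the remainder has variance at most $C\log^3L$ at every ground pose. ∎

## References

[1] Y. Chen, K. Khosoussi, S. Huang, L. Zhao, and G. Dissanayake, "Cramér-Rao bounds and optimal design metrics for pose-graph SLAM," manuscript. A version appeared in *IEEE Trans. Robotics*, vol. 37, 2021.

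[2] N. Boumal, A. Singer, P.-A. Absil, and V. D. Blondel, "Cramér-Rao bounds for synchronization of rotations," *Information and Inference*, vol. 3, 2014.

[3] K. Khosoussi, M. Giamou, G. S. Sukhatme, S. Huang, G. Dissanayake, and J. P. How, "Reliable graphs for SLAM," *Int. J. Robotics Research*, vol. 38, 2019.

[4] K. J. Doherty, D. M. Rosen, and J. J. Leonard, "Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM," arXiv:2201.03773, 2022.

[5] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robotics Research*, vol. 38, 2019.

[6] P. Barooah and J. P. Hespanha, "Error scaling laws for linear optimal estimation from relative measurements," *IEEE Trans. Information Theory*, vol. 55, 2009.

[7] F. Ackermann, "On the theoretical accuracy of planimetric block triangulation," *Photogrammetria*, vol. 21, 1966.

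[8] H. Ebner, "Theoretical accuracy models for block triangulation," XII International Congress of Photogrammetry, Ottawa, 1972.

[9] C. R. Calladine, "The static-geometric analogy in the equations of thin shell structures," *Math. Proc. Cambridge Philos. Soc.*, vol. 82, 1977.

[10] H. Crapo and W. Whiteley, "Statics of frameworks and motions of panel structures, a projective geometric introduction," *Structural Topology*, no. 6, 1982.

[11] H. Nassar, "A topological counting rule for shells," arXiv:2510.10683, 2025.

[12] W. Sun, Y. Feng, C. D. Santangelo, and D. Z. Rocklin, "Geometric mechanics of thin periodic surfaces," arXiv:2510.04821, 2025.

[13] S. Anan'in and D. Korshunov, "Moduli spaces of polygons and deformations of polyhedra with boundary," *Geometriae Dedicata*, vol. 218, 2024.

[14] M. Kapovich and J. J. Millson, "The symplectic geometry of polygons in Euclidean space," *J. Differential Geometry*, vol. 44, 1996.

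[15] J. B. Keller, "A theorem on the conductivity of a composite medium," *J. Mathematical Physics*, vol. 5, 1964.

[16] R. Connelly and W. Whiteley, "Global rigidity: The effect of coning," *Discrete & Computational Geometry*, vol. 43, 2010.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] C. O. Horgan, "Korn's inequalities and their applications in continuum mechanics," *SIAM Review*, vol. 37, 1995.
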